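# Uncomputability of the Quantum Capacity with Limited Entanglement Assistance for Channels of Zero Quantum Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel with positive partial transpose (PPT) has zero quantum capacity, and its capacity with unlimited entanglement has a single-letter formula. It has been stated that an additive quantum capacity stays additive at every rate of entanglement assistance. We show that it need not even stay computable. Starting from an entropy problem that Xiao proved uncomputable, we prove that no algorithm, given a PPT channel of arbitrary finite dimension and an entanglement rate, can estimate the assisted quantum capacity to within one qubit. The channels can be chosen to have additive classical capacity as well. Our main tool uses limited entanglement to force part of a channel's input to be maximally mixed, with an error per use that is uniform in the block length. It also shows that the assisted quantum capacity of a measurement can be superadditive by an arbitrarily large amount. If we ask only that the unassisted quantum capacity be additive, rather than zero, then computation to prescribed accuracy is impossible at each fixed positive rational entanglement rate.

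---

Shannon's capacity formula [1] involves one use of a classical channel, so it can be evaluated to any accuracy. The quantum capacity $\mathcal Q$ of a quantum channel is instead a limit of coherent informations over many uses [2]. The coherent information is superadditive [3], and arbitrarily many uses can be needed to see a positive rate [4]. Recently Xiao proved that no algorithm approximates $\mathcal Q$ for general channels [5].

There are two standard ways to avoid these difficulties. One is to restrict the channel. The quantum capacity is additive for degradable channels [6], and it vanishes for antidegradable channels and for PPT channels [7]. The other is to give the sender Alice and the receiver Bob unlimited entanglement. The quantum capacity then becomes $\mathcal C_E/2$, where the entanglement-assisted classical capacity $\mathcal C_E$ is additive for every channel [8]. With only $P$ ebits per use, one obtains a capacity $\mathcal Q_P$ that interpolates between $\mathcal Q$ and $\mathcal C_E/2$ [9,10].

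Must such a trade-off curve be simple when both of its ends are? Zhu, Zhuang and Shor raised this question and answered it negatively for classical communication. They built a channel whose classical capacity $\mathcal C$ is additive but becomes superadditive with limited entanglement [11]. For quantum communication they stated the opposite, citing Ref. [9]: additivity of $\mathcal Q$ implies additivity of $\mathcal Q_P$ for every $P$. The same implication appears in Table I of Ref. [12]. The reason given is that the curve rises from $\mathcal Q$ with slope one. That argument covers only the initial segment on which $\mathcal Q_P=\mathcal Q+P$.

Here we show that the implication fails beyond this segment, and that no computable formula can repair it. This remains so for PPT channels, which cannot transmit quantum information at any positive rate on their own.

We first fix notation. All systems are finite dimensional, logarithms have base two, $S$ is the von Neumann entropy, and $h$ is the binary entropy. For a channel $\Phi$ with output $B$ and environment $E$, and an input $\rho$ purified by $R$, the coherent information is
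$$I_c(\rho,\Phi)=S(B)-S(RB)=S(B)-S(E).$$
For an ensemble of pure states of $R$ and the input, indexed by a classical register $X$, write $I(R\rangle BX)$ for the average coherent information. Set
$$\mathcal Q^{(1)}_P(\Phi)=\max\ \min\Big\{\tfrac12 I(RX;B),\ I(R\rangle BX)+P\Big\},\tag{1}$$
where the maximum is over ensembles, and let $\mathcal Q^{(n)}_P(\Phi)=\frac1n\mathcal Q^{(1)}_{nP}(\Phi^{\otimes n})$. The coding theorem of Hsieh and Wilde [10], at classical rate zero, gives
$$\mathcal Q_P(\Phi)=\sup_n\mathcal Q^{(n)}_P(\Phi).$$
We drop the subscript when $P=0$, and write $\mathcal C^{(1)}$ for the Holevo information. A capacity is additive if it equals its one-use value.

A channel is *PPT* if its Choi matrix has positive partial transpose. It is *rational* if the entries of that matrix have rational real and imaginary parts. A *measurement* is a channel with classical output. In all our computability statements, the dimensions are part of the input.

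**Theorem 1 (Main Theorem).** *No algorithm, given a rational PPT channel $\mathcal M$ and a positive integer $P$, always outputs a number within $1$ of $\mathcal Q_P(\mathcal M)$. This remains true if the algorithm is also given an integer $c$ and is promised that*
$$\mathcal C(\mathcal M)=\mathcal C^{(1)}(\mathcal M)=c.$$

For these channels, the classical and quantum capacities are single-letter both without entanglement and with unlimited entanglement. Yet no computable choice of block length $n$ brings $\mathcal Q_P^{(n)}$ within $1/2$ of $\mathcal Q_P$, since each $\mathcal Q_P^{(n)}$ is computable.

Two further results complete the picture. The first concerns measurements, which are both PPT and antidegradable. Let $S_{\min}$ denote the minimum output entropy.

**Theorem 2.** *For every channel $\mathcal E$ and every $\epsilon>0$, there are a measurement $\mathcal M$ and a positive integer $P$ such that, for all $n$,*
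$$0\le \mathcal Q^{(n)}_P(\mathcal M)-P+\tfrac1nS_{\min}(\mathcal E^{\otimes n})\le\epsilon .$$

The difference $2S_{\min}(\mathcal E)-S_{\min}(\mathcal E^{\otimes2})$ can be positive [13], and indeed arbitrarily large [14]. Hence $\mathcal Q^{(2)}_P-\mathcal Q^{(1)}_P$ is unbounded over measurements and rates $P$.

In Theorems 1 and 2 the rate $P$ depends on the channel. If we allow an additive but nonzero $\mathcal Q$, the rate can be fixed in advance and as small as we like.

**Theorem 3.** *Fix a rational $P>0$. No algorithm, given a rational channel $\mathcal M$ with $\mathcal Q(\mathcal M)=\mathcal Q^{(1)}(\mathcal M)$ and a rational $\epsilon>0$, always outputs a number within $\epsilon$ of $\mathcal Q_P(\mathcal M)$.*

The channel $\mathcal M$ of Theorems 1 and 2 is built from a smaller channel $\Psi^{AK\to B}$, where $K$ consists of $k\ge1$ qubits. Let $\pi$ be the maximally mixed state of $K$, and define
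$$G_n(\Psi)=\frac1n\max_{\rho\text{ on }A^n}I_c\big(\rho\otimes\pi^{\otimes n},\Psi^{\otimes n}\big).\tag{2}$$
If $\Psi$ is PPT, then $G_n\le0$. The unassisted capacity cannot detect this number, because Alice can always obtain zero from a pure input. We will make the constraint in Eq. (2) worth obeying.

Fix an integer $a\ge\log(|A||K||B|)$ and a large odd integer $L$. Put
$$m=(L-1)k,\qquad P=\frac m2-a,\qquad c=\frac m2+a.\tag{3}$$
The input of $\mathcal M$ consists of $A$, copies $K_0,\dots,K_{L-1}$ of $K$, and a switch register with basis $\{\ast\}\cup\{0,1\}^c$. Its output $O$ consists of $B$, an index $J\in\mathbb Z_L$, and two $m$-bit strings $\Theta$ and $Z$. The channel measures the switch and then acts as follows.

- **Outcome $\ast$.** It draws $J$ and $\Theta$ uniformly and applies $\Psi$ to $AK_J$. It measures each of the $m$ qubits of the other copies of $K$ in the computational or Hadamard basis, as specified by $\Theta$. The results form $Z$.
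- **Outcome $s\in\{0,1\}^c$.** It discards the other inputs and writes $s$ into the first $c$ bits of $Z$. The rest of $O$ is maximally mixed.

The idea is that each measured qubit that is maximally entangled with $R$ adds one bit to the mutual information in Eq. (1), at no cost in coherent information. Alice might prefer a different state on $K_J$. But she does not know $J$, so she pays for the change on about $L$ registers and benefits on only one. Shor's channel extension also enforces a constraint by enlarging a channel [15]. That constraint concerns the average input, whereas ours must survive conditioning on the signal and on all the measurement results. The second branch adapts the classical switch of Ref. [11], and serves only to make $\mathcal C$ additive.

We proceed as follows. Lemma 4 expresses $\mathcal Q_P(\mathcal M)$ through $G_n(\Psi)$, and Lemma 5 shows what $G_n(\Psi)$ can encode when $\Psi$ is PPT. We then prove the main theorem and construct $\Psi$, which also yields Theorem 2. Lemma 4, a continuity estimate, and Theorem 3 are proved in the Supplemental Materials.

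**Lemma 4.** *Given $a$ and a rational $\epsilon\in(0,1]$, one can compute an odd $L$ for which $P>0$, $c\le m$, and, for all $n$,*
$$P+G_n(\Psi)\le\mathcal Q^{(n)}_P(\mathcal M)\le P+G_n(\Psi)+\epsilon .$$
*Moreover, $\mathcal C(\mathcal M)=\mathcal C^{(1)}(\mathcal M)=c$. If $\Psi$ is PPT, rational, or a measurement, then $\mathcal M$ has the same property.*

The upper bound covers inputs that are entangled across all the registers and all the uses.

**Lemma 5.** *Let $V:A\to B_0E_0F$ be an isometry, and let $\mathcal B$ and $\mathcal E$ be its marginal channels to $B_0$ and $E_0$. Suppose that $\mathcal B$ is PPT, and put*
$$\Delta_n=\frac1n\max_\rho\Big[S\big(\mathcal B^{\otimes n}(\rho)\big)-S\big(\mathcal E^{\otimes n}(\rho)\big)\Big].$$
*For every rational $\epsilon>0$, there are a rational PPT channel $\Psi^{AK\to B}$ and an integer $b$ such that*
$$|G_n(\Psi)-(\Delta_n-b)|\le\epsilon\quad\text{for all }n.$$
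*If $V$ has algebraic entries, then $\Psi$ and $b$ can be computed.*

Thus the PPT condition costs only a known constant. To achieve this we pass $F$ to the reference, so that it counts toward neither Bob's entropy nor the environment's.

**Proof of main theorem—** We use the following result of Xiao [5]. Given two families of density matrices $(\xi_x)$ and $(\zeta_x)$ with algebraic entries, indexed by the same finite alphabet, let
$$\Delta=\sup_n\frac1n\max_p\Big[S\Big(\sum_{x^n}p(x^n)\bigotimes_i\xi_{x_i}\Big)-S\Big(\sum_{x^n}p(x^n)\bigotimes_i\zeta_{x_i}\Big)\Big],\tag{4}$$
where $p$ ranges over distributions on strings of length $n$. *No algorithm approximates $\Delta$ to a prescribed accuracy.*

This is the intermediate problem in Xiao's reduction. The channel in Theorem 3 of Ref. [5] is obtained from such a pair of families through Proposition 4 there, which reproduces Eq. (4) up to a known shift and an arbitrarily small error.

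Given the families, define
$$V|x\rangle=|x\rangle_{F_1}\otimes|\tilde\xi_x\rangle_{B_0F_2}\otimes|\tilde\zeta_x\rangle_{E_0F_3},\qquad F=F_1F_2F_3,$$
where the tildes denote canonical purifications. These have algebraic entries. Since $F_1$ holds a copy of $x$, the channels $\mathcal B$ and $\mathcal E$ measure $x$ and prepare $\xi_x$ and $\zeta_x$, respectively. In particular, $\mathcal B$ is PPT and $\sup_n\Delta_n=\Delta$.

Apply Lemma 5 and then Lemma 4, each with $\epsilon=1/2$. This computes a rational PPT channel $\mathcal M$ and integers $P,b,c$ such that $\mathcal C(\mathcal M)=\mathcal C^{(1)}(\mathcal M)=c$ and
$$\big|\mathcal Q_P(\mathcal M)-(P-b+\Delta)\big|\le1 .$$
An algorithm of the kind excluded by Theorem 1 would therefore find $\Delta$ to within $2$.

The maximum in Eq. (4) is superadditive in $n$, so the supremum is a limit. Replacing the families by their $t$-fold tensor products therefore replaces $\Delta$ by $t\Delta$. The algorithm would then find $\Delta$ to within $2/t$ for every $t$, contradicting Xiao's result. ∎

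**Construction of $\Psi$—** We now prove Lemma 5 and Theorem 2. Enlarge $F$ so that it consists of $f\ge1$ qubits, and let $K'$ be a further input of $f$ qubits. Apply $V$, discard $E_0$, and make a Bell measurement on $FK'$. For each outcome $g\in\{0,1\}^{2f}$ this defines a completely positive map $\Psi_g^{AK'\to B_0}$, and
$$\sum_g\Psi_g=\mathcal B\otimes\mathrm{tr}_{K'}.\tag{5}$$
If $K'$ is maximally entangled with a reference $\bar K'$, this is teleportation [16]. The outcome $g$ is uniform, and $F$ is transferred to $\bar K'$ up to a Pauli operator determined by $g$.

For Theorem 2, let $V$ be a Stinespring isometry of $\mathcal E$, with $B_0$ trivial. Take $K=K'$, and let $\Psi$ output $g$. This is a measurement. On $\rho\otimes\pi^{\otimes n}$ it gives
$$S(B^n)=2fn,\qquad S(RB^n)=2fn+S(E_0^n).$$
Hence $G_n(\Psi)=-S_{\min}(\mathcal E^{\otimes n})/n$, and Lemma 4 proves Theorem 2.

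When $B_0$ is nontrivial, announcing $g$ can destroy the PPT property, while discarding $g$ spoils the teleportation. We instead store $g$ in a state that Bob and the reference can read only jointly. The shield and its PPT correction below adapt the constructions of bound entangled states with secret key in Ref. [17].

Let $u$ be a large integer and $d=2\cdot4^u$. On $\mathbb C^d\otimes\mathbb C^d$ define
$$U=\Big(\sum_{i,j\in\{0,1\}^{2u}}(-1)^{i\cdot j}|i,j\rangle\langle j,i|\Big)\otimes\sigma_z\otimes\sigma_z ,$$
where each side carries one of the two Pauli matrices. The operator $U$ is a Hermitian unitary, and both of its partial traces vanish. Consequently the states
$$\omega_g=\bigotimes_{r=1}^{2f}\frac{I+(-1)^{g_r}U}{d^2}$$
are mutually orthogonal, have maximally mixed marginals, and have entropy $2f(2\log d-1)$. Let $\Omega_g^{K''\to B'}$ be the channel whose normalized Choi matrix is $\omega_g$. Set
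$$\widetilde\Psi=\sum_g\Psi_g\otimes\Omega_g,\qquad K=K'K'',\qquad B=B_0B'.$$

Send $\rho\otimes\pi^{\otimes n}$ through $\widetilde\Psi^{\otimes n}$, and let $R_0$ purify $\rho$. For every outcome string $g^n$, Bob holds $\mathcal B^{\otimes n}(\rho)$ together with a maximally mixed state. Bob and the reference jointly hold $\omega_{g_1}\otimes\cdots\otimes\omega_{g_n}$, tensored with a unitary rotation of the state of $R_0B_0^nF^n$. The latter state has entropy $S(E_0^n)$. By orthogonality,
$$S(B^n)=S(B_0^n)+2fn\log d,$$
$$S(RB^n)=2fn+2fn(2\log d-1)+S(E_0^n).$$
Therefore, for all $n$,
$$G_n(\widetilde\Psi)=\Delta_n-b,\qquad b=2f\log d.\tag{6}$$

Next we make a small change to obtain a PPT channel. Write ${}^{\mathsf T}$ for transposition of the input side of a Choi matrix. Then
$$U^{\mathsf T}=\Big(\sum_{i,j}(-1)^{i\cdot j}|j,j\rangle\langle i,i|\Big)\otimes\sigma_z\otimes\sigma_z .$$
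The bracket is a Hadamard matrix of order $4^u$ on the span of the vectors $|i,i\rangle$, so its eigenvalues there are $\pm2^u$. It follows that
$$|U^{\mathsf T}|/d^2=2^{-u}\nu,\tag{7}$$
where $\nu$ is the state proportional to $\sum_i|i,i\rangle\langle i,i|\otimes I_4$. This state is diagonal and has maximally mixed marginals.

Let $\tau_g$ be the Choi matrix of $\Psi_g$, normalized so that $\sum_g\mathrm{tr}\,\tau_g=1$. For $s\in\{0,1\}^{2f}$, put $\hat\tau_s=\sum_g(-1)^{s\cdot g}\tau_g$. The Choi matrix of $\widetilde\Psi$ is
$$\tau=\sum_s\hat\tau_s\otimes\bigotimes_{r=1}^{2f}\frac{U^{s_r}}{d^2}.$$
By Eq. (5), $\hat\tau_0^{\mathsf T}\ge0$. For every $s$,
$$\|\hat\tau_s^{\mathsf T}\|_\infty\le\|\hat\tau_s^{\mathsf T}\|_2=\|\hat\tau_s\|_2\le\|\hat\tau_s\|_1\le1 .$$
Using Eq. (7) on each term with $s\ne0$, we obtain $\tau^{\mathsf T}\ge-N$, where
$$N=I\otimes\Big[\big(I/d^2+2^{-u}\nu\big)^{\otimes2f}-\big(I/d^2\big)^{\otimes2f}\Big].$$
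The operator $N$ is positive and diagonal, and its input marginal is proportional to the identity. Its trace is
$$\kappa=2^f|A||B_0|\big[(1+2^{-u})^{2f}-1\big].$$
Hence $(\tau+N)/(1+\kappa)$ is the Choi matrix of a PPT channel within $2\kappa$ of $\widetilde\Psi$ in diamond norm.

Rational PPT channels are dense among PPT channels. Indeed, a little completely depolarizing noise makes the Choi matrix and its partial transpose positive definite, and the trace-preserving condition is rational and affine. So there is a rational PPT channel $\Psi$ with
$$\|\Psi-\widetilde\Psi\|_\diamond\le\eta:=2\kappa+2^{-u}.$$
When $V$ is algebraic, it can be found by enumeration.

Finally, compare the two channels on $\rho\otimes\pi^{\otimes n}$, taking $R$ to be a copy of $A^nK^n$. Replace $\widetilde\Psi$ by $\Psi$ one use at a time, as in Ref. [18]. The $i$th difference has trace norm at most $\eta$ and vanishes when $B_i$ is traced out. Each use, with its share of $R$, has dimension $2^{O(u)}$. Applying Lemma 6 of the Supplemental Materials to $B^n$ and $RB^n$, with $w=2^{-u}$, gives
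$$|G_n(\Psi)-G_n(\widetilde\Psi)|=O(u2^{-u}).$$
The implied constant is computable from $|A|$, $|B_0|$ and $f$, and is independent of $n$. For large $u$, this and Eq. (6) prove Lemma 5. ∎

*Conclusion.—* The three standard classes with additive quantum capacity respond differently to limited entanglement. For degradable channels, the coherent and mutual informations are both concave and subadditive in the input [6,8], so Eq. (1) stays additive. For antidegradable channels, and already for measurements, $\mathcal Q_P$ encodes the regularized minimum output entropy of an arbitrary channel. For PPT channels it is uncomputable.

We have not proved uncomputability for antidegradable channels, or for the classical capacity with limited entanglement studied in Ref. [11]. Our reduction rewards the entropy of Bob's quantum output $B_0$ while keeping the label $x$ from the environment. A PPT channel can do this because bound entanglement can carry secrecy. The environment of an antidegradable channel can reproduce everything that Bob receives, so that case requires a different idea.

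---

# Supplemental Materials

## Proof of Lemma 4 in Main Text

For $0<w\le1/2$, define
$$\alpha=h(w)+2aw,\qquad\beta=a+\tfrac12\log(1/w).\tag{S1}$$
Choose a rational $w$ with $\alpha+\beta w\le\epsilon/4$. Put $\lambda=\epsilon/(8a)$, and choose an odd $L$ with
$$L-1\ge\frac{2\beta}{w\lambda}.\tag{S2}$$
Then $\lambda m/2\ge a$, which implies $P>0$ and $c\le m$. Note also that $|G_n|\le a$.

Each branch of $\mathcal M$ either prepares a fixed diagonal state or is a mixture of tensor products of $\Psi$ with measurements. All the added probabilities and projectors are rational. This proves the last sentence of the lemma.

We will use the uncertainty relation with quantum memory [19]. Let $T$ consist of $q$ qubits, and let $Z$ and $Z'$ be the results of measuring it in two mutually unbiased bases. For any other system $W$,
$$S(Z|W)+S(Z'|W)\ge q+S(T|W).$$
A string of computational and Hadamard bases is mutually unbiased with its complementary string. Averaging over a uniformly random basis string $\Theta$ therefore gives
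$$S(Z|W\Theta)-S(T|W)\ge\tfrac12\big[q-S(T|W)\big].\tag{S3}$$

*Lower bound.* Set every switch to $\ast$. Put an optimizer of Eq. (2) on $A^n$, and make all copies of $K$ independent and maximally mixed. The measurement results are then independent of the input to $\Psi^{\otimes n}$, so the coherent information is $nG_n$. The string $Z$ is uniform and is determined by the reference together with $J$ and $\Theta$. Hence $I(R;O^n)\ge nm$. Since $m/2=P+a\ge P+G_n$, Eq. (1) gives $\mathcal Q_P^{(n)}\ge P+G_n$.

*Reduction of the upper bound.* For a pure state $\phi$ of $R$ and $n$ inputs, define
$$\Lambda(\phi)=\lambda\big[n\log|O|-S(O^n)+S(R)\big]+I_c(\phi),$$
where $I_c(\phi)=S(O^n)-S(RO^n)$. Every ensemble $\{p_x,\phi_x\}$ satisfies $I(RX;O^n)\le n\log|O|-S(O^n|RX)$. Therefore
$$\lambda I(RX;O^n)+(1-\lambda)I(R\rangle O^nX)\le\sum_xp_x\Lambda(\phi_x).\tag{S4}$$
We first bound $\Lambda(\phi)$ when all switches equal $\ast$. From now on, $J,\Theta,Z$ denote the outputs of all $n$ uses, and $\mathbf K$ denotes all $nL$ copies of $K$.

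*The cost of deviating.* Imagine measuring every qubit of $\mathbf K$ in random bases $\hat\Theta$, with results $\hat Z$. Define
$$\Gamma=S(\hat Z|A^n\hat\Theta)-S(\mathbf K|A^n).$$
The actual channel measures all but $nk$ of these qubits, so $S(\hat Z|A^n\hat\Theta)\le S(Z|J\Theta)+nk$. Hence
$$S(R)=S(A^n\mathbf K)\le n\log|A|+nk+S(Z|J\Theta)-\Gamma .$$
Since $J$ and $\Theta$ are uniform and $Z$ is classical, we also have
$$n\log|O|-S(O^n)\le nm+n\log|B|-S(Z|J\Theta).\tag{S5}$$
Adding the two inequalities yields
$$n\log|O|-S(O^n)+S(R)\le n(m+a)-\Gamma.\tag{S6}$$

*The deviation seen by $\Psi$.* For fixed $J=(J_1,\dots,J_n)$, split $\mathbf K$ into blocks $T_0,\dots,T_{L-1}$ of $nk$ qubits each. The block $T_l$ contains copy number $J_i+l\pmod L$ from use $i$. Thus $T_0$ is the block sent through $\Psi^{\otimes n}$.

Let $\rho^y$ be the state of $A^nT_0$ conditioned on $y=(J,\Theta,Z)$, and put
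$$\delta_y=nk-S(T_0|A^n)_{\rho^y}=D\big(\rho^y\,\big\|\,\rho^y_{A^n}\otimes\pi^{\otimes n}\big).$$
We claim that
$$\mathbb E\,\delta_y\le 2\Gamma/L.\tag{S7}$$

To see this, fix $J$ and carry out the imagined measurement one block at a time. Let $Z_l$ be the result on $T_l$, and let $W_l=A^nZ_{<l}T_{>l}$. Then
$$\begin{aligned}
\Gamma&=\sum_l\Big[S(Z_l|W_l\hat\Theta)-S(T_l|W_l\hat\Theta)\Big]\\
&\ge\frac12\sum_l\Big[nk-S(T_l|W_l\hat\Theta)\Big]\\
&\ge\frac12\sum_l\Big[nk-S(T_l|A^nZ_{\ne l}\hat\Theta)\Big].
\end{aligned}$$
The first line telescopes. The second is Eq. (S3), which applies because the bases for $T_l$ are independent of the state of $T_lW_l$. The third is data processing under the measurement of $T_{>l}$.

Now average over $J$. The shifted string $(J_i+l)_i$ is uniform for every $l$, so each bracket in the last line averages to $\mathbb E\,\delta_y$. Since $\Gamma$ does not depend on $J$, Eq. (S7) follows. In particular, $\Gamma\ge0$.

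*The gain from deviating.* The measurements have rank one, so the state of $RA^nT_0$ is pure given $y$. Since $y$ is a classical output,
$$I_c(\phi)=\mathbb E\,I_c(\rho^y,\Psi^{\otimes n}).$$
Fix $y$. Let $\rho^{(i)}$ be obtained from $\rho^y$ by replacing the copies of $K$ in uses $i+1,\dots,n$ with $\pi$, and set $Y_i=\rho^{(i)}-\rho^{(i-1)}$. Then
$$\rho^y-\rho^y_{A^n}\otimes\pi^{\otimes n}=\sum_iY_i,$$
and $Y_i$ vanishes when use $i$ is traced out. By the chain rule, the numbers $\delta_i=D(\rho^{(i)}\|\rho^{(i-1)})$ sum to $\delta_y$. Pinsker's inequality gives
$$\|Y_i\|_1\le\sqrt{2\delta_i}\le w+\frac{\delta_i}{2w}.$$

A tensor product of channels preserves the vanishing partial traces and does not increase these norms. The output and a minimal environment of $\Psi$ each have dimension at most $2^a$. Applying Lemma 6 below to both, we get
$$I_c(\rho^y,\Psi^{\otimes n})\le nG_n+2n(\alpha+\beta w)+\frac{\beta}{w}\delta_y .$$
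Averaging and using Eqs. (S2) and (S7),
$$I_c(\phi)\le n\big(G_n+\epsilon/2\big)+\lambda\Gamma .$$
The term $\lambda\Gamma$ cancels against Eq. (S6). We conclude that
$$\Lambda(\phi)\le n\big[\lambda(m+a)+G_n+\epsilon/2\big].\tag{S8}$$

*General switch values.* The channel is unchanged if we first measure each switch and, whenever the result is not $\ast$, measure the other inputs of that use in the computational basis. Append all the results to $X$. By data processing, neither information quantity in Eq. (1) decreases, and the conditional states remain pure. We may therefore assume that each $\phi_x$ has definite switch values and is a product basis state on the uses not set to $\ast$.

Suppose that $n'$ uses are set to $\ast$. They contribute at most the bound (S8) with $n'$ in place of $n$, and each remaining use contributes $\lambda c$. Taking product inputs in Eq. (2) shows that
$$n'G_{n'}\le nG_n+(n-n')a,$$
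where the left side is read as zero if $n'=0$. Moreover, $\lambda c+a\le\lambda(m+a)$, because $\lambda m/2\ge a$. Hence Eq. (S8) holds for every $\phi_x$.

*Completing the upper bound.* Write $Q=\mathcal Q_P^{(n)}(\mathcal M)$. Equations (1), (S4) and (S8) imply
$$2\lambda Q+(1-\lambda)(Q-P)\le\lambda(m+a)+G_n+\epsilon/2 .$$
Substituting $2P=m-2a$ gives
$$(1+\lambda)(Q-P)\le G_n+3\lambda a+\epsilon/2 .$$
The lower bound already shows that $Q-P\ge-a$. Therefore
$$Q-P\le G_n+4\lambda a+\epsilon/2=G_n+\epsilon .$$

*Classical capacity.* Suppose first that all switches equal $\ast$. Equation (S3) with $W$ trivial gives $S(Z|J\Theta)\ge nm/2$. By Eq. (S5),
$$n\log|O|-S(O^n)\le nc .$$
A use with any other switch value produces an independent output whose entropy is exactly $\log|O|-c$. The same bound thus holds for every definite switch string, and by concavity of entropy for every input. Hence $\mathcal C^{(1)}(\mathcal M^{\otimes n})\le nc$. The second branch transmits $c$ bits perfectly in one use, so $\mathcal C(\mathcal M)=\mathcal C^{(1)}(\mathcal M)=c$. ∎

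## Lemma 6

The following estimate is a form of the continuity of entropy in the Wasserstein distance [20]. We include a short proof of the version we need.

**Lemma 6.** *Let $\rho$ and $\sigma$ be states of $n$ systems of dimension $d\le2^a$. Suppose that $\rho-\sigma=\sum_iY_i$, where each $Y_i$ is Hermitian and $\mathrm{tr}_iY_i=0$. Then, for $0<w\le1/2$ and $\alpha,\beta$ as in Eq. (S1),*
$$|S(\rho)-S(\sigma)|\le n\alpha+\beta\sum_i\|Y_i\|_1 .$$

**Proof.** Independently replace each system by the maximally mixed state with probability $w$, and mark the images under this channel with primes. The channel is unital, so $S(\rho)\le S(\rho')$. It applies a random Weyl unitary whose distribution has entropy at most $\alpha$ per system, so $S(\sigma')\le S(\sigma)+n\alpha$.

The state $\sigma'$ is positive definite, and for each $i$,
$$\frac wd\,I_i\otimes\mathrm{tr}_i\sigma'\ \le\ \sigma'\ \le\ d\,I_i\otimes\mathrm{tr}_i\sigma' .$$
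By operator monotonicity of the logarithm, $\log\sigma'-I_i\otimes\log\mathrm{tr}_i\sigma'$ has its spectrum in an interval of length $\log(d^2/w)\le2\beta$. Since $\mathrm{tr}_iY_i'=0$, it follows that
$$|\mathrm{tr}\,Y_i'\log\sigma'|\le\beta\|Y_i'\|_1\le\beta\|Y_i\|_1 .$$
Nonnegativity of relative entropy now gives
$$S(\rho)\le S(\rho')\le-\mathrm{tr}\,\rho'\log\sigma'\le S(\sigma)+n\alpha+\beta\sum_i\|Y_i\|_1 .$$
Exchanging $\rho$ and $\sigma$ completes the proof. ∎

## Proof of Theorem 3 in Main Text

By Theorem 1 of Ref. [5], no algorithm approximates $\mathcal Q(\mathcal N)$ to within $1$ for all rational channels $\mathcal N$. We may assume that $\mathcal N$ maps $a$ qubits to $a$ qubits. To arrange this, embed its output, and precede it by a rational channel from $a$ qubits onto its original input space that fixes all states of that space. This does not change $\mathcal Q$. Put $g=a-\mathcal Q(\mathcal N)\in[0,a]$.

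For an integer $m>a+P$, define a switch channel $\mathcal M_m$ as follows. Its input consists of $a$ qubits and a switch with basis $\{\ast\}\cup\{0,1\}^{2m}$. It measures the switch and reports the result to Bob. On $\ast$ it transmits the qubits perfectly, and otherwise it applies $\mathcal N$ to them.

Consider an ensemble on $n$ uses, with output $O^n$. As before, we may include the switch values in $X$. Let $t$ be the expected fraction of uses that apply $\mathcal N$. The switch string has entropy at most $n[h(t)+2mt]$, so
$$I(RX;O^n)\le n\big[h(t)+2mt+2a\big].$$
For a fixed value of $X$, let $B_1$ be the outputs of $\mathcal N$ and $B_2$ the perfectly transmitted qubits. Subadditivity gives
$$S(B_1B_2)-S(RB_1B_2)\le\log|B_2|+\big[S(B_1)-S(RB_2B_1)\big].$$
The bracket is a coherent information of a tensor power of $\mathcal N$, with reference $RB_2$. Averaging, we get $I(R\rangle O^nX)\le n(a-tg)$. The noiseless branch attains $a$, so $\mathcal Q(\mathcal M_m)=\mathcal Q^{(1)}(\mathcal M_m)=a$. We also obtain
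$$\mathcal Q_P(\mathcal M_m)\le\max_{0\le t\le1}\min\big\{a+mt+\tfrac12h(t),\ a+P-tg\big\}.\tag{S9}$$

For a lower bound, let $t_0=P/(m-a)$. Apply $\mathcal N$ on a fraction $t_0$ of the uses, with uniformly random switch strings and a nearly optimal block input. Use maximally entangled inputs on the remaining uses. Half the mutual information per use is at least $mt_0+(1-t_0)a=a+P$, and the coherent information per use approaches $a-t_0g$. Hence
$$\gamma:=a+P-\mathcal Q_P(\mathcal M_m)\le t_0g .$$

At a maximizing $t$ in Eq. (S9), we have $tg\le\gamma$ and $mt+h(t)/2\ge P-\gamma$. If $g>0$, the first inequality gives $t\le t_0$. Since $h(t)\le2\sqrt t$, the second then gives $mt\ge P-at_0-\sqrt{t_0}$. Therefore
$$g\big(P-at_0-\sqrt{t_0}\big)\le m\gamma\le gP\,\frac m{m-a}.$$
This also holds when $g=0$, because then $\gamma=0$.

Thus $m\gamma/P$ converges to $a-\mathcal Q(\mathcal N)$ as $m\to\infty$, with an error bound computable from $a$, $P$ and $m$. An algorithm for $\mathcal Q_P(\mathcal M_m)$ to prescribed accuracy would approximate $\mathcal Q(\mathcal N)$ to within $1$, which is impossible. ∎
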